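# The Price of a Single Convex Potential: Sharp Transport Bounds for Conjugate Moment Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A conjugate moment potential of a probability measure $\rho$ on $\mathbb R^d$ is a convex function $w$ such that $\rho=\nabla w^*\sharp\,\mathfrak G_w$, where $\mathfrak G_w\propto e^{-w}$. Vesseron, Béthune and Cuturi proposed this factorization for generative modeling because, for Gaussians and in experiments, the noise $\mathfrak G_w$ resembles the data. We determine how far this property extends when resemblance is measured by the transport cost $W_2^2$. In every large dimension we construct a measure $\rho$, with a smooth positive density on a ball, that is at cost $O(1/d)$ from both the standard Gaussian $\gamma$ and the noise of the classical moment measure factorization. Its cost from $\mathfrak G_w$ is nevertheless at least a universal constant, for *every* conjugate moment potential $w$. This loss is the largest possible: we prove that $W_2^2(\rho,\mathfrak G_w)\le Cd\,W_2^2(\rho,\gamma)$ whenever $\rho$ has a finite second moment. We also show that, after appending enough Gaussian coordinates, any log-concave noise can be tied to any data with a finite second moment, up to an arbitrarily small error in both.

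## 1 Introduction

A generative model draws noise and moves it to the data. If the noise is adapted to the data, one expects that there is less moving left to do. Vesseron et al. (2025) obtain such an adaptation by using one convex function for both tasks: they draw from $\mathfrak G_w\propto e^{-w}$ and apply $\nabla w^*$. They prove that every absolutely continuous $\rho$ with compact convex support can be generated in this way, and they call $\mathfrak G_w$ a *conjugate Gibbs factor* of $\rho$.

**Does the noise follow the data?** Their main argument for this factorization is that $\mathfrak G_w$ stays close to $\rho$. For $\rho=\mathcal N(0,\Sigma)$ they find the factor $\mathcal N(0,\Sigma^{1/3})$, whereas the moment measure factorization of Cordero-Erausquin and Klartag (2015) gives $\mathcal N(0,\Sigma^{-1})$. They end by asking whether $\mathfrak G_w$ could replace the standard Gaussian $\gamma$ in other generative pipelines. To compare the two noises, we define the *price of tying*
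$$
\operatorname{Price}(d):=\sup\frac{W_2^2(\rho,\mathfrak G_w)}{W_2^2(\rho,\gamma)} .
$$
The supremum runs over all $\rho\ne\gamma$ on $\mathbb R^d$ with a finite second moment and all their conjugate moment potentials $w$. The ratio is at most $1$ for all the Gaussian factorizations of Vesseron et al. It is not obvious that the supremum is finite, even for $d=1$.

**Our Contributions.** We show that $\operatorname{Price}(d)$ has order exactly $d$.

- In §3.1 we construct, in every large dimension, a measure that satisfies the assumptions of Vesseron et al. and for which *every* conjugate Gibbs factor is $\Omega(d)$ times costlier than $\gamma$. It is also $\Omega(d)$ times costlier than the classical Gibbs factor, so the comparison that motivated the conjugate factorization can be reversed.
- In §3.2 we prove the matching upper bound. We also show that the worst cost over the ball $W_2(\rho,\gamma)\le\delta$ has order $\delta^2+\sqrt d\,\delta$ for all $\delta\ge d^{-1/2}$.
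- In §3.3 we show that $n$ extra Gaussian coordinates approximately undo the tie between sampling and mapping. The error is $O(n^{-1/2})$ for a dense class of noise–data pairs, and this rate is optimal for that class.

## 2 Background

**Optimal Transport.** Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with a finite second moment. We write $W_2^2(\mu,\nu)$ for the infimum of $\mathbb E|X-Y|^2$ over couplings, without a factor $\frac12$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The standard Gaussian is $\gamma=\gamma_d$ and its density is $\varphi$. The letters $c,C$ denote positive universal constants that may change from line to line. Log-concave measures are always taken to be absolutely continuous.

Gradients of convex functions are optimal maps (Brenier, 1991). For absolutely continuous probability measures $\pi,\pi'$, we use the inequality of Peyre (2018),
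$$
W_2(\pi,\pi')\le 2\sup\Big\{\int f\,d(\pi'-\pi):\ f\text{ bounded and Lipschitz},\ \int|\nabla f|^2d\pi\le1\Big\}.\tag{1}
$$
For this class of test functions, (1) follows from Kantorovich duality by differentiating $\int f_t\,d((1-t^2)\pi'+t^2\pi)$ along the Hopf–Lax semigroup $f_t$.

**Moment Measures.** Let $\rho$ be centered and not supported on a hyperplane. Then $\rho=\nabla u\sharp\,\mathfrak G_u$ for an essentially continuous convex $u$, and $\mathfrak G_u$ is unique up to translation (Cordero-Erausquin and Klartag, 2015). We call the centered choice the *classical Gibbs factor*. Its relation to Gaussian stability inequalities was studied by Kolesnikov and Kosov (2018). Quantitative stability of moment measures and their regularizations was studied by Delalande and Farinelli (2025), Machado and Ramos (2025), and Bonnet and Rubinstein (2026). These works concern the classical factorization. For the conjugate one, we know of no earlier comparison of $W_2(\rho,\mathfrak G_w)$ with $W_2(\rho,\gamma)$ beyond the Gaussian formulas.

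**Conjugate Moment Measures.** Let $w:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $0<\int e^{-w}<\infty$. It is a *conjugate moment potential* of $\rho$ if its conjugate $w^*$ is differentiable $\mathfrak G_w$-a.e. and $\nabla w^*\sharp\,\mathfrak G_w=\rho$. We never assume uniqueness. After adding a constant to $w$, we write
$$
\mu=\mathfrak G_w=e^{-h}\gamma,\qquad h=w-\tfrac12|\cdot|^2,\qquad g=\tfrac12|\cdot|^2-w^*,\qquad T=\nabla w^* .
$$
For $\mu$-a.e. $y$ we have $\nabla g(y)=y-Ty$ and
$$
g(y)=\min_x\big\{h(x)+\tfrac12|x-y|^2\big\}=h(Ty)+\tfrac12|Ty-y|^2\le h(y).\tag{2}
$$
If $\rho\in\mathcal P_2(\mathbb R^d)$, then $W_2^2(\rho,\mu)=\int|\nabla g|^2d\mu$.

## 3 From Gaussian Data to *Almost* Gaussian Data

For $\rho=\mathcal N(m,\Sigma)$, Proposition 2 of Vesseron et al. (2025) gives $\mathfrak G_w=\mathcal N(r,\Sigma^{1/3})$ with $r=(I+\Sigma^{1/3})^{-1}m$. If $s_i$ are the eigenvalues of $\Sigma$, then
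$$
W_2^2(\rho,\mathfrak G_w)=|m-r|^2+\sum_i(s_i^{1/2}-s_i^{1/6})^2\le|m|^2+\sum_i(s_i^{1/2}-1)^2=W_2^2(\rho,\gamma).
$$
We now show that this inequality fails badly for measures very close to $\gamma$.

### 3.1 Limitations of Conjugate Moment Measures

**Theorem 1.** *There are universal constants $c>0$ and $d_0\in\mathbb N$ with the following property. For every $d\ge d_0$ there is an even probability measure $\rho\le2\gamma$ on $\mathbb R^d$, supported on a closed ball and with a smooth positive density there, such that*
$$
W_2^2(\rho,\gamma)\le\frac1d,\qquad\text{while}\qquad W_2^2(\rho,\mathfrak G_w)\ge c
$$
*for every conjugate moment potential $w$ of $\rho$.*

This measure has a conjugate moment potential by Theorem 1 of Vesseron et al. (2025). The lower bound holds whatever the domain of $w$, so it cannot be avoided by selecting a different solution. Appendix A.1 sketches the construction and Appendix A.3 gives the proof.

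The classical factorization has no such instability near $\gamma$. The next statement, proved in Appendix A.7, is a short consequence of the improved logarithmic Sobolev inequality of Fathi et al. (2016).

**Proposition 1.** *If $\rho$ is centered and compactly supported, and $W_2(\rho,\gamma)\le c$, then its classical Gibbs factor satisfies $W_2(\rho,\mathfrak G_u)\le C\,W_2(\rho,\gamma)$.*

For the measure of Theorem 1 and large $d$, the classical factor therefore has cost $O(1/d)$, while every conjugate factor has cost $\Omega(1)$.

### 3.2 The Price of Tying

**Theorem 2.** *Let $\rho\in\mathcal P_2(\mathbb R^d)$, let $w$ be any conjugate moment potential of $\rho$, and put $\delta=W_2(\rho,\gamma)$. Then*
$$
W_2^2(\rho,\mathfrak G_w)+W_2^2(\mathfrak G_w,\gamma)\le\delta^2+5\sqrt d\,\delta,\tag{3}
$$
$$
W_2^2(\rho,\mathfrak G_w)\le C\,d\,\delta^2.\tag{4}
$$

The two bounds need different arguments, given in Appendices A.4 and A.5. They meet at $\delta\approx d^{-1/2}$, the scale of Theorem 1. Let $\Psi_d(\delta)$ be the supremum of $W_2^2(\rho,\mathfrak G_w)$ over all $\rho$ with $W_2(\rho,\gamma)\le\delta$ and all their conjugate moment potentials.

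**Corollary 1.** *For all $d\ge1$ and $\delta\ge d^{-1/2}$,*
$$
c\,d\le\operatorname{Price}(d)\le C\,d,\qquad c\,(\delta^2+\sqrt d\,\delta)\le\Psi_d(\delta)\le\delta^2+5\sqrt d\,\delta .
$$

*Proof.* The upper bounds are Theorem 2. The measure $\mathcal N(m,I)$ has the factor $\mathcal N(m/2,I)$, so $\operatorname{Price}(d)\ge\frac14$ and $\Psi_d(\delta)\ge\delta^2/4$. This settles $d<d_0$, since $\sqrt d\,\delta\le d\delta^2$.

For $d\ge d_0$, Theorem 1 gives $\operatorname{Price}(d)\ge cd$. Next, put
$$
j=\max\{1,\lfloor\min(\delta\sqrt d/2,\,d/d_0)\rfloor\},\qquad n=\lfloor d/j\rfloor\ge d_0 .
$$
Let $\rho$ be the product of $\gamma_{d-jn}$ and $j$ copies of the $n$-dimensional measure of Theorem 1. Potentials and squared distances add over products. Hence $W_2^2(\rho,\gamma)\le j/n\le\delta^2$, and the sum of the potentials has cost at least $cj\ge c\min(\sqrt d\,\delta,d)$. Combining this with $\Psi_d(\delta)\ge\delta^2/4$ proves the claim. ∎

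### 3.3 Untying Sampling and Mapping

The same construction allows us to prescribe the noise and the data independently. Call a pair $(\mu_0,\rho_0)$ of measures on $\mathbb R^m$ *regular* if $\mu_0=\mathfrak G_U$ and $\rho_0=\nabla V^*\sharp\,\mu_0$, where $U$ and $V$ are smooth, strongly convex, and equal outside a compact set. For a convex $w$ on $\mathbb R^{m+n}$, put
$$
\operatorname{err}(w)=W_2(\mathfrak G_w,\ \mu_0\otimes\gamma_n)+W_2(\nabla w^*\sharp\,\mathfrak G_w,\ \rho_0\otimes\gamma_n).
$$

**Theorem 3.** *Let $\mu_0$ be a log-concave probability measure on $\mathbb R^m$ and let $\rho_0\in\mathcal P_2(\mathbb R^m)$. There are smooth, strongly convex functions $w_n$ on $\mathbb R^{m+n}$ with $\operatorname{err}(w_n)\to0$. If the pair is regular, one can achieve $\operatorname{err}(w_n)=O(n^{-1/2})$, with a constant depending on the pair. There is a regular pair for which $o(n^{-1/2})$ is impossible.*

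The proof is in Appendix A.6. Log-concavity of $\mu_0$ is necessary, since it passes to marginals and limits. One may take, for instance, $\rho_0=\mathcal N(0,\Sigma)$ and $\mu_0=\mathcal N(0,\Sigma^{-1})$, which is the mismatch that the conjugate factorization was designed to avoid. Unlike Theorem 1, this result concerns one potential of the perturbed data rather than all of them.

## 4 Conclusion

Tying the noise to the map multiplies the quadratic transport cost by $\Theta(d)$ in the worst case, compared with standard Gaussian noise. The loss occurs for bounded, symmetric, almost Gaussian data, and no choice of potential avoids it. A dimension-free guarantee of this kind therefore needs further assumptions on the data or on the class of potentials. Our results concern exact factorizations and make no claim about trained networks of limited size. For $\delta\ll d^{-1/2}$ we have only shown that $\delta^2/4\le\Psi_d(\delta)\le Cd\delta^2$, and we leave the exact order in that range open.

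## A Appendix

### A.1 Sketch of Proof for Theorem 1

We remove from $\gamma$ a random family of balls, called *holes*. The holes that matter have radius about $\sqrt d$, and most of their Gaussian mass lies within $O(d^{-1/2})$ of their boundaries. Emptying them therefore costs $O(1/d)$.

The map $\nabla w^*$ must send the center of each hole outside that hole. By (2), this forces $h$ to lie above a paraboloid on the hole, and the paraboloid already has height of order one at depth $d^{-1/2}$. Thus $e^{-h}\gamma$ loses a constant fraction of its mass in the holes. We make the density of holes depend on the first coordinate. This changes the first marginal of $\mathfrak G_w$ by a constant amount, while that of $\rho$ remains almost Gaussian.

The use of random obstacles is inspired by Nazarov's (2003) convex sets of large Gaussian perimeter. Our random field is a truncated logarithm of the max-stable process of Smith (1990). Bounding a random transport cost by a negative Sobolev norm is the method of Ambrosio et al. (2019).

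### A.2 Two Lemmas

**Random holes.** Let $n\ge3$ and let $\lambda:\mathbb R^n\to[0,\infty)$ be bounded and measurable. Take a Poisson process of points $(z,a)\in\mathbb R^n\times(0,\infty)$ with intensity $(2\pi)^{-n/2}\lambda(z)e^{-a}\,dz\,da$. The hole of $(z,a)$ is the open ball $B(z,\sqrt{2a})$. Almost surely, each bounded set meets finitely many holes. Define
$$
M(x)=\max\Big\{0,\ \sup_{(z,a)}\big(a-\tfrac12|x-z|^2\big)\Big\}.
$$
The function $M+\frac12|\cdot|^2$ is finite and convex. For $s\ge0$, we have $\mathbb P(M(x)\le s)=\exp(-e^{-s}(\lambda*\varphi)(x))$. If a random variable $N\ge0$ satisfies $\mathbb P(N\le s)=\exp(-ke^{-s})$ for $s\ge0$, then
$$
\mathbb Ee^{-N}=\Lambda(k):=\int_0^1e^{-kr}\,dr=\frac{1-e^{-k}}k .\tag{5}
$$

Let $\|f\|_*=\sup\{\int f\chi\,d\gamma:\int(\chi^2+|\nabla\chi|^2)\,d\gamma\le1\}$. Suppose that $f\ge0$ and $\|f-1\|_*\le\frac12$, and put $Z=\int f\,d\gamma$. Testing with $\chi=1$, and then using (1) with the Gaussian Poincaré inequality, gives
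$$
|Z-1|\le\|f-1\|_*,\qquad W_2(f\gamma/Z,\gamma)\le6\,\|f-1\|_* .\tag{6}
$$

**Lemma 1.** *Let $f(x)=F(x,M(x),M(-x))$, where $F$ is a Borel function with values in $[0,b]$. Then $\mathbb E\|f-\mathbb Ef\|_*^2\le Cb^2\|\lambda\|_\infty/n$.*

*Proof.* Let $\mathcal R_x$ be the set of pairs $(z,a)$ whose hole contains $x$. The intensity of $\mathcal R_x\cap\mathcal R_{x'}$ is
$$
\int\lambda(z)\min\{\varphi(z-x),\varphi(z-x')\}\,dz\le\|\lambda\|_\infty\int\sqrt{\varphi(z-x)\varphi(z-x')}\,dz=\|\lambda\|_\infty e^{-|x-x'|^2/8}.
$$
Condition on the points in $\mathcal I=(\mathcal R_x\cup\mathcal R_{-x})\cap(\mathcal R_{x'}\cup\mathcal R_{-x'})$. Then $f(x)$ and $f(x')$ are independent. Their conditional expectations are constant on the event that $\mathcal I$ contains no point, so each has variance at most $b^2$ times the intensity of $\mathcal I$. Hence
$$
|\operatorname{Cov}(f(x),f(x'))|\le2b^2\|\lambda\|_\infty\big(e^{-|x-x'|^2/8}+e^{-|x+x'|^2/8}\big).
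$$

Let $G,G_r$ be standard Gaussian vectors with correlation $r$. If $q=\sum_jq_j$ is the Hermite decomposition of a function $q$, then
$$
\|q\|_*^2=\sum_j\frac{\|q_j\|_{L^2(\gamma)}^2}{1+j}=\int_0^1\mathbb E[q(G)q(G_r)]\,dr .
$$
Apply this to $q=f-\mathbb Ef$ and average over the Poisson process. For either sign, $\mathbb Ee^{-|G\pm G_r|^2/8}=(1+\frac{1\pm r}2)^{-n/2}$, whose integral over $r\in[0,1]$ is at most $4/(n-2)$. ∎

**Log-concave measures near $\gamma$.** Let $A_r$ be the $r$-neighborhood of a set $A$. Write $\mu^+(A)=\liminf_{r\downarrow0}\mu(A_r\setminus A)/r$ and $I_\mu(p)=\inf\{\mu^+(A):\mu(A)=p\}$. We use the following facts about a log-concave $\mu$ (Milman, 2009, 2010).

- The profile $I_\mu$ is concave on $(0,1)$ and symmetric about $\frac12$.
- If $0<p\le\frac14$ and $\sup\{1-\mu(A_r):\mu(A)\ge\frac12\}<p$, then $I_\mu(p)\ge c\,p\log(1/p)/r$.

**Lemma 2.** *There is a universal $\ell_0$ with the following property. Let $\ell\ge\ell_0$, let $\mu$ be log-concave with $\mathrm{TV}(\mu,\gamma)\le e^{-\ell}$, and put $\nu=(\mu+\gamma)/2$. Then $\mu$ satisfies a Poincaré inequality with a universal constant. Moreover, if $f$ is bounded and Lipschitz with $\nu$-median $0$, and $\nu(E)\le e^{-\ell}$, then*
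$$
\int f^2d\nu+\ell\int_Ef^2d\nu\le C\int|\nabla f|^2d\nu .
$$

*Proof.* Put $\omega(p)=\min\{\ell,\log(1/p)\}$. If $\mu(A)\ge\frac12$, then $\gamma(A)\ge\frac13$, and Gaussian concentration gives $1-\mu(A_r)\le e^{-\ell}+3e^{-r^2/4}$. Taking $r=2\sqrt{\log(7/p)}$ yields
$$
I_\mu(p)\ge c\,p\sqrt{\omega(p)}
$$
for $2e^{-\ell}\le p\le\frac14$. Concavity and symmetry extend this to $0<p\le\frac34$. Cheeger's inequality now gives the Poincaré inequality for $\mu$.

The same bound holds for $I_\gamma$. If $p=\nu(A)\le\frac12$, the larger of $\mu(A)$ and $\gamma(A)$ lies in $[p,\min(2p,\frac34)]$. Therefore $\nu^+(A)\ge cp\sqrt{\omega(p)}$.

By treating $f_+$ and $f_-$ separately, we may assume $f\ge0$ and $\nu(f>0)\le\frac12$. Let $p(t)=\nu(f\ge t)$ and $J=\int_0^\infty t\,p(t)\,\omega(p(t))\,dt<\infty$. The co-area and Cauchy–Schwarz inequalities give
$$
cJ\le\int f\sqrt{\omega(p(f))}\,|\nabla f|\,d\nu\le\|\nabla f\|_{L^2(\nu)}\Big(\int f^2\omega(p(f))\,d\nu\Big)^{1/2}.
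$$
Since $\nu(p(f)\le s)\le s$ and $\omega$ is nonincreasing, the last integral is at most $\int_0^\infty2t\int_0^{p(t)}\omega(s)\,ds\,dt\le CJ$. Thus $J\le C\int|\nabla f|^2d\nu$. The lemma follows from the layer-cake formula, because $p+\ell\min(p,e^{-\ell})\le Cp\,\omega(p)$ for $p\le\frac12$. ∎

### A.3 Proof of Theorem 1

Throughout, $\varepsilon>0$ is a small universal constant and $d$ is large in terms of $\varepsilon$.

**The measure.** Take $n=d$ and $\lambda(z)=\frac\varepsilon4(1+\cos z_1)$. Add to the holes their reflections through the origin, and put $N(x)=\max\{M(x),M(-x)\}$. The complement of all the holes is $A=\{N=0\}$. For $s\ge0$ we have $\mathbb P(N(x)\le s)=\exp(-k(x)e^{-s})$, where
$$
k(x)=\int\lambda(z)\max\{\varphi(z-x),\varphi(z+x)\}\,dz\in[0,\varepsilon].
$$
Writing the maximum as the sum minus the minimum gives
$$
|k(x)-\bar k(x_1)|\le\varepsilon e^{-|x|^2/2},\qquad\bar k(t):=\tfrac\varepsilon2(1+e^{-1/2}\cos t).\tag{7}
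$$
By Lemma 1 and (5), some realization satisfies
$$
\|e^k1_A-1\|_*^2+\|1_A-e^{-k}\|_*^2+\|e^{-N}-\Lambda(k)\|_*^2\le C\varepsilon/d .\tag{8}
$$
Discard the holes that miss a very large centered ball, and redefine $N$ and $A$ accordingly. Since $\|\cdot\|_*\le\|\cdot\|_{L^2(\gamma)}$, the bound (8) persists with a larger $C$. Only finitely many holes remain.

Let $\tilde\rho\propto e^k1_A\gamma$. By (6), $W_2(\tilde\rho,\gamma)\le\frac1{2\sqrt d}$ when $\varepsilon$ is small. Choose centered closed balls $\Omega'\subsetneq\Omega$ with $A^c\subset\Omega'$. Let $\rho_\eta$ be the probability measure proportional to
$$
1_\Omega\cdot\big((e^k1_A)*\varphi_\eta\big)\,\gamma,
$$
where $\varphi_\eta$ is the density of $\mathcal N(0,\eta I)$. It is even, with a smooth positive density on $\Omega$. As $\eta\to0$, it converges in total variation to $\tilde\rho(\,\cdot\mid\Omega)$. Fix $\Omega$ large. Then for all small $\eta$,
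$$
\rho_\eta\le e^{2\varepsilon}\gamma,\qquad W_2^2(\rho_\eta,\gamma)\le1/d,\qquad\mathrm{TV}(\rho_\eta,\tilde\rho)\le1/d .\tag{9}
$$
We take $\rho=\rho_\eta$, with one more smallness condition on $\eta$ imposed below. Let $w$ be any conjugate moment potential of $\rho$.

**A maximum principle.** Let $E=\{h<-2\varepsilon\}$. By (2), $\rho(E)\ge\mu(E)$. If $\gamma(E)>0$, then $\mu(E)>e^{2\varepsilon}\gamma(E)$, which contradicts (9). Hence
$$
h\ge-2\varepsilon\ \text{ a.e.},\qquad h(Ty)\ge-2\varepsilon\ \text{ for }\mu\text{-a.e. }y .\tag{10}
$$

**The potential is large in the holes.** We first bound $w$ on $\Omega'$, uniformly in $w$ and in small $\eta$. By (2), $w$ is finite $\rho$-a.e., hence on the interior of $\Omega$. For $x\in\Omega'$, convexity gives a half-space with $x$ on its boundary on which $w\ge w(x)$.

This half-space meets $\Omega\setminus\Omega'$ in a set of $\rho$-measure at least some $p>0$, where $p$ is independent of $x$, of the half-space and of small $\eta$. On that set $h\ge w(x)-R^2/2$, where $R$ is the radius of $\Omega$. By (2), $\rho(h\ge s)\le\mu(h\ge s)\le e^{-s}$ for every $s$. It follows that
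$$
w\le R^2/2+\log(1/p)\quad\text{on }\Omega'.
$$

Choose $\zeta>0$ such that $\zeta<r$ and $2r\zeta\le\varepsilon$ for every hole $B(z,r)$. The last display gives $\mu(B(z,\zeta))\ge p'>0$ for every hole, with $p'$ independent of $w$ and of small $\eta$. Now fix $\eta$ so small that $\rho(A^c)<p'$.

Since $T\sharp\mu=\rho$, each ball $B(z,\zeta)$ contains a point $y$ that satisfies (2), $h(Ty)\ge-2\varepsilon$ and $Ty\in A$. In particular $|Ty-y|\ge r-\zeta$. For every $x\in B(z,r)$,
$$
h(x)\ge g(y)-\tfrac12|x-y|^2\ge-2\varepsilon+\tfrac12(r-\zeta)^2-\tfrac12(|x-z|+\zeta)^2\ge\tfrac12\big(r^2-|x-z|^2\big)-3\varepsilon .
$$
Taking the maximum over the holes gives
$$
h\ge N-3\varepsilon\quad\text{on }A^c .\tag{11}
$$

**The cost does not vanish.** Suppose that, along a sequence of dimensions tending to infinity, there are potentials with $W:=W_2(\rho,\mu)\to0$. By (10), $\mathrm{TV}(\mu,\gamma)\le e^{2\varepsilon}-1\le e^{-\ell_0}$. Lemma 2 therefore gives $\operatorname{Var}_\mu(g)\le CW^2$. Put $m=\int g\,d\mu$, so that $m\ge-2\varepsilon$. By (2),
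$$
\int|h-m|\,d\rho\le\int|g-m|\,d\mu+W^2/2\longrightarrow0 .
$$
Pass to a subsequence along which $e^{-m}\to\beta$. The function $s\mapsto e^{-s}$ is bounded and Lipschitz on $[-2\varepsilon,\infty)$, so (9) and (10) imply $\int_A|e^{-h}-\beta|\,d\gamma\to0$.

Let $\chi\ge0$ be a bounded Lipschitz function of $x_1$. Since $W_2(\mu,\gamma)\to0$, we have $\int\chi\,d\mu\to\int\chi\,d\gamma_1$. On the other hand, (7), (8) and (11) give
$$
\int_A\chi\,d\mu\to\beta\int\chi e^{-\bar k}d\gamma_1,
$$
$$
0\le\int_{A^c}\chi\,d\mu\le e^{3\varepsilon}\int\chi\,(e^{-N}-1_A)\,d\gamma\to e^{3\varepsilon}\int\chi\,\big(\Lambda(\bar k)-e^{-\bar k}\big)\,d\gamma_1 .
$$
As $\chi$ is arbitrary and $\bar k$ is continuous, everywhere on $\mathbb R$ we have
$$
\beta e^{-\bar k}\le1\le\beta e^{-\bar k}+e^{3\varepsilon}\big(\Lambda(\bar k)-e^{-\bar k}\big).
$$
The extreme values of $\bar k$ are $k_\pm=\frac\varepsilon2(1\pm e^{-1/2})$. Using the left inequality at $k_-$ and the right one at $k_+$, we obtain
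$$
1\le e^{k_--k_+}+e^{3\varepsilon}\big(\Lambda(k_+)-e^{-k_+}\big)=1-\tfrac\varepsilon4(3e^{-1/2}-1)+O(\varepsilon^2).
$$
Since $3e^{-1/2}>1$, this is false for small $\varepsilon$. Hence $\inf_wW_2(\rho,\mathfrak G_w)$ stays bounded away from zero as $d\to\infty$. ∎

### A.4 Proof of Theorem 2: Inequality (3)

We adapt the transport method of McCann (1997) and Cordero-Erausquin (2002), adding a smoothing step. Write $\mathcal C(\pi,\pi')=\max\mathbb E\langle X,Y\rangle$, where the maximum is over couplings, and $m_2(\pi)=\int|x|^2d\pi$.

**Using the tie.** Since $y\in\partial w(Ty)$, we have $w(Ty)-w(y)\le\langle y,Ty-y\rangle$. Also $w\in L^1(\mu)$, and $w$ has an affine minorant. Hence $w\in L^1(\rho)$ and
$$
\int w\,d(\rho-\mu)\le\mathcal C(\rho,\mu)-m_2(\mu).\tag{12}
$$

**A lower bound on the same quantity.** Let $S$ and $Q$ be the Brenier maps from $\gamma$ to $\mu$ and to $\rho$. For $s>0$ put $F=P_sQ$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. Then $F$ is the gradient of a smooth convex function, and Jensen's inequality gives $\int w(F)\,d\gamma\le\int w\,d\rho$.

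Let $\mathsf A=DS$, in the sense of Alexandrov, and $\mathsf B=DF\succeq0$. Identify $\mu$ with its Lebesgue density. By the change of variables for gradients of convex functions (McCann, 1997, §4), $\varphi=\mu(S)\det\mathsf A$ a.e. Moreover, for $0<t<1$,
$$
1\ge\int\mu\big((1-t)S+tF\big)\det\big((1-t)\mathsf A+t\mathsf B\big)\,dx\ge\int e^{-t(w(F)-w(S))}\det\big((1-t)I+t\mathsf A^{-1}\mathsf B\big)\,d\gamma,
$$
where the second inequality uses convexity of $w$. Take logarithms, apply Jensen's inequality, divide by $t$ and let $t\downarrow0$. Fatou's lemma applies because the last determinant is at least $(1-t)^d$. We get
$$
\int w\,d(\rho-\mu)\ge\int\operatorname{tr}(\mathsf A^{-1}\mathsf B)\,d\gamma-d .
$$

Expanding $\|\mathsf A^{-1/2}\mathsf B^{1/2}-\mathsf A^{1/2}\|_{\rm HS}^2\ge0$ shows that $\operatorname{tr}(\mathsf A^{-1}\mathsf B)\ge2\operatorname{tr}\mathsf B^{1/2}-\operatorname{tr}\mathsf A$. The singular part of $\operatorname{div}S$ is nonnegative, so $\int\operatorname{tr}\mathsf A\,d\gamma\le\int\langle S,x\rangle\,d\gamma=\mathcal C(\mu,\gamma)$. Together with (12), this gives
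$$
\mathcal C(\rho,\mu)+\mathcal C(\mu,\gamma)-m_2(\mu)\ge2\int\operatorname{tr}\mathsf B^{1/2}d\gamma-d .
$$
Put $\Gamma=\mathcal C(\rho,\gamma)$. Then $m_2(\rho)=\delta^2-d+2\Gamma$ and $0\le\Gamma\le d+\sqrt d\,\delta$. Expanding the squared distances yields
$$
\mathcal E:=W_2^2(\rho,\mu)+W_2^2(\mu,\gamma)-\delta^2\le2(d+\Gamma)-4\int\operatorname{tr}\mathsf B^{1/2}d\gamma .\tag{13}
$$

**Choosing the smoothing time.** If $\delta\ge2\sqrt d$, dropping the last term gives $\mathcal E\le4\sqrt d\,\delta$. Otherwise, write $\mathsf B=e^{-s}(I+\mathsf H)$ with $\mathsf H=e^sDP_s(Q-\mathrm{id})$. Gaussian integration by parts and the Hermite expansion give
$$
\int\operatorname{tr}\mathsf H\,d\gamma=\Gamma-d,\qquad\int\|\mathsf H\|_{\rm HS}^2d\gamma\le e^{2s}\delta^2\sup_{j\ge0}je^{-2js}\le\frac{e^{2s-1}\delta^2}{2s}.
$$
Apply the inequality $2\sqrt{1+z}\ge2+z-z^2$, valid for $z\ge-1$, to the eigenvalues of $\mathsf H$. Then (13) becomes
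$$
\mathcal E\le s(d+\Gamma)+e^{3s/2-1}\delta^2/s .
$$
The choice $s=\delta/(3\sqrt d)\le\frac23$ gives $\mathcal E\le(\frac43+3)\sqrt d\,\delta$. If $\delta=0$, let $s\downarrow0$ instead. ∎

### A.5 Proof of Theorem 2: Inequality (4)

By (3), we may assume that $d\delta^2$ is below a small universal constant. Let $[a]_\tau=\max\{-\tau,\min(a,\tau)\}$, $\nu=(\mu+\gamma)/2$ and $\psi=\tanh(h/2)$. Then $\gamma=(1+\psi)\nu$ and $\mu=(1-\psi)\nu$. Define
$$
\Delta:=\int[h]_1\,d(\gamma-\rho)=2\int[h]_1\psi\,d\nu+\int\big([h]_1-[h\circ T]_1\big)\,d\mu .\tag{14}
$$
Both integrands on the right are nonnegative, the second by (2). In particular,
$$
\int\psi^2d\nu\le\int[h]_1^2\,d\nu\le C\Delta .\tag{15}
$$
If $\Delta=0$, then $\mu=\gamma$ and we are done. Otherwise put $L=\log(2e/\Delta)\ge1$. We will prove that
$$
\Delta\le C(d+L)\delta^2,\qquad W_2^2(\mu,\gamma)\le C(\delta^2+\Delta/L).\tag{16}
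$$
The logarithm lost in the first bound is recovered in the second. Together they give $W_2^2(\mu,\gamma)\le Cd\delta^2$, and (4) follows from the triangle inequality.

**Truncated envelopes.** Let $H=\max(h,-1)$. For $0<t\le1$, define
$$
H_t(y)=\min_x\Big\{H(x)+\frac{|x-y|^2}{2t}\Big\}\ge-1 .
$$
These functions increase to $H$ as $t\downarrow0$. Where $H_t$ is differentiable, any minimizer $x$ satisfies $\nabla H_t(y)=(y-x)/t$, so
$$
\tfrac t2|\nabla H_t|^2\le H_t+1.\tag{17}
$$
The function $H+\frac12|\cdot|^2$ is convex. Consequently, for $t\le\frac12$, the function $H_t$ is $C^1$, the function $H_t+|\cdot|^2$ is convex, and $\partial_tH_t=-\frac12|\nabla H_t|^2$. Also, $\frac12|\cdot|^2-H_1$ is convex.

Put $\theta=\min\{1,\ H-H_1+\frac12|\nabla H_1|^2\}$. We claim that
$$
\int\theta\,d\gamma\le C\Delta,\qquad\int\theta\,|x|\,d\gamma\le C\Delta\sqrt{d+L}.\tag{18}
$$
By (15), $\gamma(|h|>\frac12)\le C\Delta$. On $\{|h|\le\frac12\}$ we have $\gamma\le2\mu$, and for a.e. $y$ in this set there are two cases.

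- If $h(Ty)\ge-1$, then $Ty$ also attains the minimum that defines $H_1(y)$. Hence $\theta(y)\le h(y)-h(Ty)=[h(y)]_1-[h(Ty)]_1$.
- If $h(Ty)<-1$, then $[h(y)]_1-[h(Ty)]_1\ge\frac12\ge\theta(y)/2$.

The first bound in (18) now follows from (14). The second follows from the first, since Gaussian concentration gives $\int(|x|-\sqrt d-\sqrt{2L})_+\,d\gamma\le e^{-L}\le\Delta$.

**The first bound in (16).** Fix $t\le\frac12$ and let $D_t=H_t-H_1\ge0$. Then $D_t+\frac32|\cdot|^2$ is convex and $\min(D_t,2)\le2\theta$. Put $b=4/\sqrt t$ and
$$
X=\frac{\nabla D_t}{\sqrt{1+|\nabla D_t|^2/b^2}},\qquad|X|\le b .
$$
The Jacobian of $p\mapsto p/\sqrt{1+|p|^2/b^2}$ is symmetric and lies between $0$ and $I$. By mollifying $D_t$, we deduce that $\operatorname{div}X\ge-3d$ as a distribution. Testing against $\min(D_t,2)\,\varphi$, with cutoffs tending to $1$, gives
$$
\int_{\{D_t<2\}}\langle\nabla D_t,X\rangle\,d\gamma\le\int2\theta\,(3d+b|x|)\,d\gamma .
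$$

On $\{H_t<1\}$ we have $D_t<2$, and (17) gives $|\nabla H_t|\le2/\sqrt t$ and $|\nabla H_1|\le2$. On this set, therefore, $|\nabla D_t|\le b$, $\langle\nabla D_t,X\rangle\ge|\nabla D_t|^2/\sqrt2$ and $|\nabla H_1|^2\le4\theta$. By (18),
$$
\int_{\{H_t<1\}}|\nabla H_t|^2d\gamma\le C\Delta\Big(d+\sqrt{(d+L)/t}\Big).
$$
Integrate over $0<t<s$, where $s=c/(d+L)$ and $c$ is small. This gives
$$
\int\big([h]_1-[H_s]_1\big)\,d\gamma=\frac12\int_0^s\!\!\int_{\{H_t<1\}}|\nabla H_t|^2d\gamma\,dt\le\frac\Delta2 .
$$
For all $x,y$ we also have $[H_s(y)]_1-[h(x)]_1\le|x-y|^2/(2s)$. Integrating against an optimal coupling of $\rho$ and $\gamma$, and adding the last display, yields $\Delta\le\Delta/2+\delta^2/(2s)$. This is the first bound in (16). It implies $\Delta/L\le Cd\delta^2$, so from now on we may assume that $L$ exceeds any given universal constant.

**The second bound in (16).** Let $\tau=1/(2L)$. For all $x,y$ we have $[H_1(y)]_\tau-[h(x)]_\tau\le|x-y|^2/2$. Moreover, $H_1(y)\ge g(y)\ge h(Ty)$ for $\mu$-a.e. $y$. Hence
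$$
\int[H_1]_\tau\,d(\gamma-\mu)\le\int[H_1]_\tau\,d\gamma-\int[h]_\tau\,d\rho\le\delta^2/2 .
$$
Next, we have the pointwise bound
$$
\big([h]_\tau-[H_1]_\tau\big)(1-e^{-h})\le3\tau\theta .
$$
Indeed, the left side is nonpositive unless $h>0$ and $H_1<\tau$. In that case, with $D=h-H_1$, it is at most $\min(D,2\tau)\min(D+\tau,1)\le3\tau\min(D,1)$.

Adding the two estimates and using (18), we obtain
$$
4\int_{\{|h|\le\tau\}}\psi^2d\nu\le\int[h]_\tau\,d(\gamma-\mu)\le\delta^2/2+C\Delta/L .\tag{19}
$$
Let $E=\{|h|>\tau\}$. By (15), $\nu(E)\le CL^2\Delta$ and $\mathrm{TV}(\mu,\gamma)\le C\sqrt\Delta$. Both are at most $e^{-L/3}$, so Lemma 2 applies with $\ell=L/3$.

Take $f$ bounded and Lipschitz with $\int|\nabla f|^2d\nu\le1$. Since $\int\psi\,d\nu=0$, we may subtract from $f$ its $\nu$-median. Apply Cauchy–Schwarz on $E^c$ with (19), and on $E$ with (15). This gives
$$
\Big|\int f\psi\,d\nu\Big|\le C\sqrt{\delta^2+\Delta/L}+C\sqrt{\Delta/L}.
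$$
By (1) with $\pi=\nu$, both $W_2(\mu,\nu)$ and $W_2(\gamma,\nu)$ are at most $C\sqrt{\delta^2+\Delta/L}$. This proves (16). ∎

### A.6 Proof of Theorem 3

**An approximation fact.** Suppose that finite convex functions $U_j,V_j$ converge locally uniformly to $U,V$, and that they all lie above one coercive quadratic. Then $\nabla V_j^*\to\nabla V^*$ a.e., with a uniform bound of linear growth. By dominated convergence,
$$
\mathfrak G_{U_j}\to\mathfrak G_U\quad\text{and}\quad\nabla V_j^*\sharp\,\mathfrak G_{U_j}\to\nabla V^*\sharp\,\mathfrak G_U\qquad\text{in }W_2 .\tag{20}
$$
It therefore suffices to construct a finite convex $w$ that lies above a coercive quadratic. Mollifying it and adding a small quadratic changes $\operatorname{err}(w)$ arbitrarily little.

**Construction for a regular pair.** Below, $K$ denotes constants that depend only on $U$ and $V$, and $n$ is large. The function
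$$
q(t)=-\log\Lambda(e^t)=t-\log(1-\exp(-e^t))
$$
is an increasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. As $s\to\infty$, the function $q^{-1}(s)-s$ tends to $0$ together with its first two derivatives. Recall that $U-V$ is smooth and compactly supported, and that $U$ is strongly convex. We can therefore fix $b$ so large that $\sigma:=q^{-1}(U-V+b)$ is well defined and $V+\sigma$ is convex.

Take the field $M$ on $\mathbb R^n$ with the constant intensity $\lambda=e^{\max\sigma}$, and put $t(x)=\sigma(x)-\log\lambda\le0$. For $(x,v)\in\mathbb R^m\times\mathbb R^n$, define
$$
w_0(x,v)=V(x)+\tfrac12|v|^2,\qquad w(x,v)=w_0(x,v)+\big(t(x)+M(v)\big)_+ .
$$
The function $w$ is convex, because it is the maximum of $w_0$ and $(V+t)(x)+(M+\frac12|\cdot|^2)(v)$. It equals $w_0$ whenever $v\in A:=\{M=0\}$.

**The noise.** By (5),
$$
\mathbb Ee^{-(t(x)+M(v))_+}=\Lambda(e^{\sigma(x)})=e^{-(U-V+b)(x)} .
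$$
Thus $\mathfrak G_w\propto f\pi$, where $\pi=\mu_0\otimes\gamma_n$ and $f=e^{U-V+b}e^{-(t+M)_+}$. We have $0\le f\le K$ and $\mathbb Ef=1$ at every point. By Lemma 1, some realization satisfies
$$
\int\|f(x,\cdot)-1\|_*^2\,d\mu_0(x)+\|e^\lambda1_A-1\|_*^2\le K/n .\tag{21}
$$
For every bounded Lipschitz $\chi$, it follows that
$$
\Big|\int(f-1)\chi\,d\pi\Big|^2\le\frac Kn\int(\chi^2+|\nabla\chi|^2)\,d\pi .
$$
Taking $\chi=1$ shows that $\mathfrak G_w\le K\pi$. The strongly log-concave measure $\pi$ has a Poincaré constant bounded independently of $n$. Hence (1) gives $W_2(\mathfrak G_w,\pi)\le K/\sqrt n$.

**The map.** Let $\kappa>0$ be a strong convexity constant of $w_0$, independent of $n$. For a.e. $y=(x,v)$, put $p=\nabla w^*(y)$ and $\tilde p=(\nabla V^*(x),\tilde v)$, where $\tilde v$ is a point of $A$ nearest to $v$. Since $w_0\le w$ and $p$ minimizes $w-\langle\cdot,y\rangle$,
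$$
\tfrac\kappa2|p-\nabla w_0^*(y)|^2\le w_0(p)-\langle p,y\rangle+w_0^*(y)\le w(\tilde p)-\langle\tilde p,y\rangle+w_0^*(y)=\tfrac12\operatorname{dist}(v,A)^2 .
$$
By (6) and (21),
$$
\int\operatorname{dist}(v,A)^2d\gamma_n\le W_2^2\big(\gamma_n,\gamma_n(\,\cdot\mid A)\big)\le K/n .
$$
Therefore $\|\nabla w^*-\nabla w_0^*\|_{L^2(\mathfrak G_w)}\le K/\sqrt n$. The map $\nabla w_0^*$ is $\kappa^{-1}$-Lipschitz and sends $\pi$ to $\rho_0\otimes\gamma_n$. This proves $\operatorname{err}(w)\le K/\sqrt n$.

**Regular pairs are dense.** We may assume that $\rho_0$ is compactly supported. Convolve $\mu_0$ with a narrow Gaussian and add a small quadratic to its potential. This approximates $\mu_0$ in $W_2$ by some $\mathfrak G_{U_1}$.

The Brenier potential from $\mathfrak G_{U_1}$ to $\rho_0$ is Lipschitz. Mollify it, add a small quadratic, and call the result $V_1^*$. Then $\nabla V_1^*\sharp\,\mathfrak G_{U_1}$ approximates $\rho_0$ in $W_2$. The Hessians of $U_1$ and $V_1$ lie between $\kappa I$ and $\kappa^{-1}I$ for some $\kappa>0$.

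The functions $\max\{U_1,\kappa^{-1}|\cdot|^2-j\}$ and $\max\{V_1,\kappa^{-1}|\cdot|^2-j\}$ are strongly convex and agree outside a compact set. Mollify both with the same kernel, supported in $B(0,1/j)$. This produces regular pairs, and (20) applies as $j\to\infty$. A diagonal argument now proves the first assertion.

**The rate is optimal.** Take $m=1$ and $V(x)=x^2/2+\varepsilon\chi(x)$, where $\chi\ne0$ is smooth and compactly supported. Define $U$ by $U(V'(x))=x^2/2+\log V''(x)$. For small $\varepsilon$, this gives a regular pair with $\rho_0=\gamma_1$ and $\mu_0=V'\sharp\gamma_1\ne\gamma_1$. If $e_n=\operatorname{err}(w_n)$, then (3) implies
$$
\big(W_2(\mu_0,\gamma_1)-e_n\big)_+^2\le e_n^2+5\sqrt{n+1}\,e_n ,
$$
which rules out $e_n=o(n^{-1/2})$. ∎

### A.7 Proof of Proposition 1

An essentially continuous convex function with bounded gradient is finite everywhere, so the potentials below are finite. We use two results.

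- If a centered measure $\pi$ satisfies a Poincaré inequality, its relative entropy and Fisher information satisfy $2\,\mathrm{KL}(\pi\|\gamma)\le\vartheta^2\,\mathrm I(\pi\|\gamma)$. Here $\vartheta<1$ depends only on the Poincaré constant (Fathi et al., 2016, Theorem 1).
- For moment measures supported in a fixed compact set, weak convergence implies pointwise convergence of the centered, normalized potentials (Klartag, 2014, Proposition 2.1).

Let $\delta=W_2(\rho,\gamma)>0$, and note that
$$
\mathrm I:=\mathrm I(\mathfrak G_u\|\gamma)=\int|\nabla u-x|^2d\mathfrak G_u=W_2^2(\rho,\mathfrak G_u).
$$
Suppose first that $\mathrm{TV}(\mathfrak G_u,\gamma)\le e^{-\ell_0}$. By Lemma 2, the first result applies with a universal $\vartheta$. Talagrand's inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ then gives
$$
\sqrt{\mathrm I}\le\delta+W_2(\mathfrak G_u,\gamma)\le\delta+\vartheta\sqrt{\mathrm I}.
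$$
Thus $\sqrt{\mathrm I}\le C\delta$, as required. By Pinsker's inequality, the supposition also improves to $\mathrm{TV}(\mathfrak G_u,\gamma)\le C\delta\le\frac12e^{-\ell_0}$ when $c$ is small.

To remove the supposition, let $u_0(x)=\min_z\{\frac12|z|^2+R|x-z|\}$. Its moment measure $\rho_0$ is centered and compactly supported. For large $R$, we have $W_2(\rho_0,\gamma)\le\delta$ and $\mathrm{TV}(\mathfrak G_{u_0},\gamma)\le\frac12e^{-\ell_0}$.

Each mixture $\rho_t=(1-t)\rho_0+t\rho$ is centered and satisfies $W_2(\rho_t,\gamma)\le\delta<1$, so it is not supported on a hyperplane. Let $\mathfrak G_{u_t}$ be its classical Gibbs factor. By the second result and Scheffé's lemma, $t\mapsto\mathrm{TV}(\mathfrak G_{u_t},\gamma)$ is continuous. The argument above shows that it takes no value in $(\frac12e^{-\ell_0},e^{-\ell_0}]$. It therefore stays at most $\frac12e^{-\ell_0}$ up to $t=1$. ∎
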